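# Categorical Matrix Completion with Multiple Inputs: Optimal Links and a Threshold in the Number of Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $q$ bounded, approximately low-rank $d_1\times d_2$ matrices when each sampled position reveals one label from $K$ categories. The label depends on all $q$ entries through a known link, which we may design but which is the same at every position. Fix $q$ and $K$, and put $\delta=r\max(d_1,d_2)/m$, where $r$ is the rank parameter of the nuclear norm ball and $m$ is the expected sample size.

If $K\le q$, no link permits consistent recovery, even a discontinuous injective one with every position observed. If $K>q$, then under mild conditions on $r$ and $m$ the best entrywise $L_p$ error, $p\ge1$, is $\delta$ to the power
$$\tfrac12\min\Big\{\tfrac1p,\ \tfrac{K-1}{K-1+q}\Big\},$$
up to an arbitrarily small loss in the exponent. A fixed link of bounded Fisher information cannot exceed the exponent $1/4$.

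The estimator behind this result is not known to be efficient. We also construct links for which a polynomial-time algorithm has mean absolute error exponent above $1/4$ as soon as $K\ge q+2$. For every $p>1$ and a sufficiently large fixed $K$, this algorithm matches the minimax rate of exact real-valued observations up to a logarithm. Finally, we find the optimal exponents under a max-norm constraint (for $p\ge2$) and under a tensor rank constraint. In the latter case the threshold disappears.

## I. Introduction

A categorical observation tells us about a real-valued matrix only through the link that produces it. In quantized sensing and randomized response, the link is ours to choose. It is then natural to ask how much $K$ categories can convey.

Cao and Xie [1] extended one-bit matrix completion [2] to $K$ categories. Their bounds on the mean squared error have order $\sqrt\delta$, and $K$ enters only the constants. They raise two questions. One is how the link should be chosen (their Remark 2). The other is what happens when a label depends on several inputs that form a low-rank tensor (their last section).

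This paper answers both at the level of the rate exponent. There are three regimes.

- With $K\le q$ categories, recovery over the nuclear norm ball is impossible, for a topological reason.
- With $K=q+1$, an affine link is optimal.
- With $K\ge q+2$, each added category improves the exponent of the mean absolute error. The links we construct crumple the $q$-dimensional cube until it nearly fills the probability simplex. Other links achieve part of this gain in polynomial time.

The closest work on several inputs is that of Klopp, Lafond, Moulines and Salmon [4]. They treat exactly low-rank inputs and a given smooth link satisfying $d_H(f(x),f(y))\ge c|x-y|$. Max-norm constraints appear in [3], ordinal tensors in [5], and dithered quantizers in [6]. In these works the alphabet size affects constants but not the exponent.

Several ideas come from elsewhere. Shannon [7] used folded curves to reduce the effect of noise, and observed that maps which lower dimension must be discontinuous. Boufounos [8] used non-monotone quantizers, with a separate known dither for each measurement. Our Lemma 1 is in the spirit of the snowflake embeddings of [9], [10]. Our minimum distance estimators follow Yatracos [11], and the algorithm uses matrix multiplicative weights as in [12]. The links for the algorithm borrow corrugations [13] and paraproducts [14], and were suggested by the fractal vertical curves of [15].

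Section II gives the model, Section III the bounds, and Section IV some examples. Section V lists what remains open. The appendix contains all proofs.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_\infty$ for the spectral norm, nuclear norm and largest absolute entry. The max-norm $\|X\|_{\max}$ is the minimum, over factorizations $X=UV^\top$, of the product of the largest row norms of $U$ and $V$. The Hellinger distance is given by $d_H^2(P,Q)=\sum_k(\sqrt{P_k}-\sqrt{Q_k})^2$. Positions are denoted by $\omega\in[d_1]\times[d_2]$, and $\operatorname{avg}$ is the average over all positions. Constants $c,C>0$ may depend on $q$, $K$ and the chosen link, but never on $p,r,m,d_1,d_2$.

## II. Formulation

Let $q\ge1$, $K\ge2$, $r\ge1$ and $d_1\le d_2=d$ be integers, and assume $rd\le m\le d_1d_2$. Put
$$n=K-1,\qquad \delta=\frac{rd}{m},\qquad L=\log(2d),\qquad p_*=1+\frac qn .$$
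The unknown is a tensor $M=(M^1,\dots,M^q)$ whose slices are $d_1\times d_2$ matrices. After rescaling, $M_\omega\in I:=[-1,1]^q$. Our main class is
$$\mathcal S=\big\{X:\ X_\omega\in I\text{ for all }\omega,\quad \|X^i\|_*\le\sqrt{rd_1d_2}\text{ for all }i\big\}.$$
For $q=1$ this is the nuclear norm ball used in [1], [2]. We also consider two subsets of $\mathcal S$. In $\mathcal S_{\max}$, every slice has max-norm at most $\sqrt r$. In $\mathcal T$, the tensor is a sum of at most $r$ rank-one tensors.

A *link* is any map $f$ from $I$ to the probability vectors on $[K]$. Each position belongs to $\Omega$ independently with probability $m/(d_1d_2)$. For $\omega\in\Omega$ we observe independent labels with
$$\mathbb P(Y_\omega=k)=f_k(M_\omega).$$
For $1\le p<\infty$, the minimax risk over a class $\mathcal C$ is
$$\mathcal R_p(f,\mathcal C)=\inf_{\widehat M}\sup_{M\in\mathcal C}\big(\mathbb E\operatorname{avg}|\widehat M_\omega-M_\omega|^p\big)^{1/p}.$$

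Every bounded map $F:I\to\mathbb R^n$ gives a link
$$f_k=\frac1K+c_FF_k\quad(k\le n),\qquad f_K=1-\sum_{k\le n}f_k, \tag{1}$$
where $c_F>0$ is small enough. Then $|f(x)-f(y)|\asymp|F(x)-F(y)|$. A map with fewer than $n$ coordinates is padded with zeros.

For an array $v=(v_\omega)$ of vectors in $\mathbb R^K$, define
$$\widehat\mu(v)=\frac1m\sum_{\omega\in\Omega}v_{\omega,Y_\omega},\qquad \mu_X(v)=\operatorname{avg}\langle v_\omega,f(X_\omega)\rangle .$$
Thus $\mathbb E\widehat\mu(v)=\mu_M(v)$. For a continuous link, define the signed distances
$$w_k(x,y)=\operatorname{sign}\big(f_k(x)-f_k(y)\big)\,\operatorname{dist}\big((x,y),\{(x',y')\in I^2:f_k(x')=f_k(y')\}\big).$$
Let $w(A,B)$ be the array with entries $w_k(A_\omega,B_\omega)$. Our first estimator is
$$\widehat M\in\arg\min_{X\in\mathcal S}\ \sup_{A,B\in\mathcal S}\big|(\widehat\mu-\mu_X)(w(A,B))\big|. \tag{2}$$

## III. Performance bounds

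### A. Upper bound

The first lemma builds the link, and the second analyzes (2).

**Lemma 1.** Let $n\ge q$. There are exponents $0<\beta_-\le\beta_+$, both arbitrarily close to $q/n$, and a map $F:I\to\mathbb R^n$ such that
$$c|x-y|^{\beta_+}\le|F(x)-F(y)|\le C|x-y|^{\beta_-}\qquad(x,y\in I).$$

**Lemma 2.** Let $m\ge dL$, and let $f$ be Hölder continuous with exponent $\beta>0$. For every $M\in\mathcal S$, the estimator (2) satisfies
$$\mathbb E\operatorname{avg}|f(\widehat M_\omega)-f(M_\omega)|^{1+1/\beta}\le C\sqrt\delta .$$

**Theorem 1 (Upper bound).** Let $K\ge q+1$ and $p_0>p_*$. If $K=q+1$, we also allow $p_0=2$. There is a continuous link, depending only on $(q,K,p_0)$, such that for all $m\ge dL$ and all $p\ge1$,
$$\mathcal R_p(f,\mathcal S)\le C\,\delta^{1/(2\max\{p,p_0\})}.$$

### B. Lower bound

**Lemma 3.** Let $r\ge4$ and $m\le d_1d_2/2$. For any link and any distinct $x,y\in I$, put $\Delta=\|x-y\|_\infty$ and $h=d_H(f(x),f(y))$. Then
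$$\mathcal R_p(f,\mathcal C)^p\ge\frac1{64}\Big(\frac\Delta2\Big)^p\min\{1,\chi\},$$
where $\chi$ equals $\sqrt\delta/(\Delta h)$, $\delta/(\Delta h)^2$ or $\delta/h^2$ for $\mathcal C=\mathcal S$, $\mathcal S_{\max}$ or $\mathcal T$, respectively. With $h=\sqrt2$, the bound also holds when $M_\omega$ is observed exactly on $\Omega$.

**Theorem 2 (Lower bound).** Let $f$ be any link and let $p\ge1$.

(a) If $K\le q$, then $\mathcal R_p(f,\mathcal S)\ge\mathcal R_p(f,\mathcal S_{\max})\ge1/4$, even for $m=d_1d_2$.

(b) If $r\ge4$ and $m\le d_1d_2/2$, then
$$\mathcal R_p(f,\mathcal S)\ge c\,\delta^{1/(2\max\{p,p_*\})}$$
with an absolute constant $c$. Under the same conditions, the risk with exact observations is at least $c\,\delta^{1/(2p)}$.

*Remark 1.* Assume the conditions on $r,m$ in both theorems, and let $1<p<2$. If $K-1>q/(p-1)$, one label is as useful as $q$ exact real numbers, up to a constant factor in the $L_p$ risk. If $K-1<q/(p-1)$, every link loses a power of $\delta$. Exact observations do attain $\delta^{1/(2p)}$, because they can simulate any link.

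*Remark 2.* Suppose $d_H(f(x),f(y))\le\Gamma\|x-y\|_\infty$ with $\Gamma\ge1$. This holds for any smooth link of bounded Fisher information, including those allowed in [1]. Lemma 3 with $\Delta=\delta^{1/4}\Gamma^{-1/2}$ gives $\mathcal R_p(f,\mathcal S)\ge c\,\delta^{1/4}\Gamma^{-1/2}$. No fixed link of this kind improves on the exponent $1/4$.

### C. Polynomial time

**Lemma 4.** For every $K\ge q+1$ there are $p_1\in(1,2]$, a continuous link $f$, and a score $g:I\times[K]\to[-1,1]^q$ such that
$$\Big\langle x-y,\ \sum_kf_k(y)\,g(x,k)\Big\rangle\ge c|x-y|^{p_1}\qquad(x,y\in I). \tag{3}$$
We have $p_1<2$ whenever $K\ge q+2$, and
$$p_1\le1+C_0(q/K)^{1/3}\log(2K/q)$$
for an absolute constant $C_0$. Both $f$ and $g$ are given by geometrically convergent series of elementary functions.

Put $\Omega$ in uniformly random order. Set $T=\lfloor|\Omega|/2\rfloor$ and $\tau=\sqrt{rd_1d_2}$. If $2T<d_1L$, output zero. Otherwise let $\eta=\sqrt{d_1L/(2T)}\le1$. Write $\mathcal H(S)=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}$, and let $E_\omega$ be the matrix unit at $\omega$.

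A *run* on positions $\omega_1,\dots,\omega_T$ starts from $S_0^i=0$ for $i\in[q]$. At time $t$ it performs three steps.

1. For each $i$, let $Q_t^i$ be $\exp(-\eta\mathcal H(S_{t-1}^i))$ divided by its trace. Let $X_t^i$ be $2\tau$ times the upper right block of $Q_t^i$. Let $\bar X_t$ be $X_t$ with its entries clipped to $[-1,1]$.
2. If $|X^i_{t,\omega_t}|\le1$, let $g_t^i$ be coordinate $i$ of $g(\bar X_{t,\omega_t},Y_{\omega_t})$. Otherwise let $g_t^i=\operatorname{sign}X^i_{t,\omega_t}$.
3. Set $S_t^i=S_{t-1}^i+g_t^iE_{\omega_t}$.

The run returns $T^{-1}\sum_t\bar X_t$. We make one run on the first $T$ observed positions and another on the next $T$. The estimate $\widehat M$ uses the second run at the first $T$ positions, and the first run everywhere else.

**Theorem 3 (Polynomial time).** Let $K\ge q+1$, and use the link and score of Lemma 4. The algorithm runs in time polynomial in $d$. For all $M\in\mathcal S$ and $p\ge1$,
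$$\big(\mathbb E\operatorname{avg}|\widehat M_\omega-M_\omega|^p\big)^{1/p}\le C(\delta L)^{1/(2\max\{p,p_1\})}.$$

*Remark 3.* For $p\ge p_1$, this matches the lower bound of Theorem 2(b) for exact observations, up to a factor $CL^{1/(2p)}$. Every fixed $p>1$ is covered once $K/q$ is large enough. For $p<p_1$ we do not claim optimality.

### D. Smaller classes

**Lemma 5.** Let $a\ge0$ and $H\ge1$. Suppose that for every $t\in[1/d,1]$, the arrays $\{f(X):X\in\mathcal C\}$ have a $t$-net in $\|\cdot\|_\infty$ of size at most $\exp(Ht^{-a})$. Then some estimator with values in $\mathcal C$ satisfies, for all $M\in\mathcal C$,
$$\mathbb E\operatorname{avg}\|f(\widehat M_\omega)-f(M_\omega)\|_\infty^{2+a}\le C_aHL/m .$$

**Theorem 4 (Max-norm and tensor rank).** Let $p\ge1$. For the lower bounds, assume $r\ge4$ and $m\le d_1d_2/2$.

(a) For $K\ge q+1$, the link of Theorem 1 satisfies
$$\mathcal R_p(f,\mathcal S_{\max})\le C(\delta L^2)^{1/\max\{p,2p_0\}}.$$
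For $p\ge2$, every link has $\mathcal R_p(f,\mathcal S_{\max})\ge c\,\delta^{1/\max\{p,2p_*\}}$.

(b) For every $K\ge2$ and $p_2>2q/n$, there is a discontinuous link, depending only on $(q,K,p_2)$, with
$$\mathcal R_p(f,\mathcal T)\le C(\delta L^2)^{1/\max\{p,p_2\}}.$$
Every link has $\mathcal R_p(f,\mathcal T)\ge c\,\delta^{1/\max\{p,2q/n\}}$.

## IV. Examples

The table gives the optimal exponent of $\delta$ for the mean absolute error over $\mathcal S$. Zero means that consistent recovery is impossible.

| | $K=2$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|---|
| $q=1$ | 1/4 | 1/3 | 3/8 | 2/5 |
| $q=2$ | 0 | 1/4 | 3/10 | 1/3 |
| $q=3$ | 0 | 0 | 1/4 | 2/7 |

In general the inputs must be encoded jointly. Take $q=2$ and $K=4$, and suppose each of $f_1,f_2,f_3$ depends on a single input. Then one of the inputs moves at most two of the four probabilities. The packing argument of Theorem 2(b), applied to that input, limits the exponent to $1/4$. Joint links approach $3/10$.

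Exact and approximate low rank also differ sharply. With $q=2$ and binary labels, the optimal mean squared error over $\mathcal T$ has exponent $1/2$, up to logarithms. Over either convex relaxation, the error stays bounded away from zero for every link.

## V. Discussions

Over the nuclear norm ball, a label with $K$ categories can carry at most $K-1$ inputs. Below that limit, the ratio $q/(K-1)$ determines the best exponent for every $L_p$ loss with $p\ge1$.

Two questions remain. For $K\ge q+2$ and $p\le p_*$, we determine the exponent but not the lower-order factors. For $p<p_1$, we do not know whether the optimal exponent can be reached in polynomial time. Our algorithm's gain at $K=q+2$ is strictly positive but numerically small, and we have not optimized any constants.

## Appendix: Proofs

We repeatedly use the following fact. If $\widehat M_\omega,M_\omega\in I$ and $\mathbb E\operatorname{avg}|\widehat M_\omega-M_\omega|^{p'}\le C\varepsilon$ for a fixed $p'>0$, then for all $p\ge1$,
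$$\big(\mathbb E\operatorname{avg}|\widehat M_\omega-M_\omega|^p\big)^{1/p}\le C'\varepsilon^{1/\max\{p,p'\}}. \tag{4}$$
For $p\le p'$ this is Jensen's inequality. For $p>p'$ it follows from the boundedness of $I$.

### Proof of Lemma 1

If $n=q$, take the identity. Otherwise put $s=n-q$ and let $b\ge3s$ be large.

*Step 1: folding a strip.* Let $H=2b-\pi$. Join the segments $\{4j\}\times[-H,H]$, $j\in\mathbb Z$, alternately at the top and bottom by semicircles of radius 2. Parametrize this $C^1$ curve by arc length as $\gamma$, moving to the right, with $\gamma(0)=0$. Then $\gamma(4bj)=(4j,0)$ and $\gamma_1$ is nondecreasing, so $|\gamma_1(u)-u/b|\le4$.

Let $\nu$ be a continuous unit normal, and set $\phi(u,v)=\gamma(u)+v\nu(u)$. This map is injective on $|v|<2$, since its image consists of non-overlapping rectangles and half-annuli. It maps $|v|\le3/2$ onto the closed $3/2$-neighborhood of the curve. There it is piecewise smooth, and its derivative has singular values in $[1/4,7/4]$.

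Take $P,P'$ in the strip $|v|\le1$. If $|\phi(P)-\phi(P')|\le1/2$, the segment joining the two images stays in that neighborhood. Its preimage is a path at most four times as long. Hence, in all cases,
$$\tfrac14\min\{|P-P'|,1\}\le|\phi(P)-\phi(P')|\le4|P-P'|. \tag{5}$$
On this strip we also have $|\phi_1-u/b|\le5$ and $|\phi_2|\le2b$.

For $T\ge1$, the map $\phi_T(P)=T\phi(P/T)$ sends $|v|\le T$ into $|v|\le2bT$. It satisfies (5), and its first coordinate is within $5T$ of $u/b$. Inequality (5) persists when $\phi_T$ acts on two coordinates of a longer vector.

*Step 2: folding a slab.* Let $\Sigma=\mathbb R^q\times[-1,1]^s$, with coordinates $(x,z)$. For each $j\in[s]$, and successively for $i=1,\dots,q$, apply $\phi_T$ with $T=(2b)^{i-1}$ to $(x_i,z_j)$. Then divide all coordinates by $R=(2b)^q$. This defines $\Phi:\Sigma\to\Sigma$. With $A=4^{qs}$, inequality (5) gives
$$\frac{\min\{|P-P'|,1\}}{AR}\le|\Phi(P)-\Phi(P')|\le\frac AR|P-P'|. \tag{6}$$
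Put $N=Rb^s$. For $i\le q$, coordinate $i$ of $\Phi(x,z)$ is within $5s/(2b)\le1$ of $x_i/N$. Therefore
$$|\Phi(Nx,0)-(x,0)|\le\sqrt n. \tag{7}$$

*Step 3: iteration.* Take $b$ so large that $R\ge2A$, and define $F^{(j)}(x)=\Phi^j(N^jx,0)$. By (6) and (7), $|F^{(j+1)}-F^{(j)}|\le2^{-j}\sqrt n$. The limit $F:\mathbb R^q\to\Sigma$ thus exists and satisfies
$$|F(x)-(x,0)|\le2\sqrt n,\qquad F(x)=\Phi^j(F(N^jx)).$$
For distinct $x,y\in I$, choose $j\ge1$ with $5\sqrt n\le N^j|x-y|<5N\sqrt n$. Then $1\le|F(N^jx)-F(N^jy)|\le9N\sqrt n$. Applying (6) $j$ times gives
$$(AR)^{-j}\le|F(x)-F(y)|\le9N\sqrt n\,(A/R)^j .$$
Since $N^{-j}\asymp|x-y|$, the lemma holds with $\beta_\pm=\log(RA^{\pm1})/\log N$. The constant $A$ does not depend on $b$, so both exponents tend to $q/n$ as $b\to\infty$. ∎

### Proof of Lemma 2

Each $w_k$ is 1-Lipschitz on $I^2$. For two points of the same sign, this is a property of distance functions. For opposite signs, the segment between them meets the zero set by continuity. Also $w_k(x,x)=0$.

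Comparing $(x,y)$ with a nearest point of the zero set gives $|f_k(x)-f_k(y)|\le C|w_k(x,y)|^\beta$. Hence
$$\langle w(x,y),f(x)-f(y)\rangle\ge c|f(x)-f(y)|^{1+1/\beta}. \tag{8}$$
Let $Z=\sup_{A,B\in\mathcal S}|(\widehat\mu-\mu_M)(w(A,B))|$. By (2), $(\mu_M-\mu_{\widehat M})(w(M,\widehat M))\le2Z$. In view of (8), it suffices to show $\mathbb EZ\le C\sqrt\delta$.

Let the $\epsilon$'s be independent random signs. The process vanishes at $A=B$, so symmetrization gives
$$\mathbb EZ\le\frac4m\,\mathbb E\sup_{A,B}\sum_{\omega\in\Omega}\epsilon_\omega w_{Y_\omega}(A_\omega,B_\omega).$$
Maurer's inequality [16] states that for 1-Lipschitz real functions $h_\omega$ on a Euclidean space, and $u$ ranging over any bounded set of arrays,
$$\mathbb E\sup_u\sum_\omega\epsilon_\omega h_\omega(u_\omega)\le\sqrt2\,\mathbb E\sup_u\sum_{\omega,i}\epsilon_{\omega i}u_{\omega i}.$$
Apply it conditionally on $(\Omega,Y)$, and use the duality of the nuclear and spectral norms. This yields
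$$\mathbb EZ\le\frac{8\sqrt2\,q}{m}\sqrt{rd_1d_2}\ \mathbb E\|\Xi\|,\qquad \Xi_\omega=\epsilon_\omega\mathbf 1_{\omega\in\Omega}.$$
The estimate $\mathbb E\|\Xi\|\le C\sqrt{m/d_1+L}$ follows from Seginer's theorem and is proved in the appendix of [2]. As $m\ge dL$, we obtain $\mathbb EZ\le C\sqrt\delta$. ∎

### Proof of Lemma 3

Put $\pi_0=m/(d_1d_2)$ and $b=\min\{d_1,\lfloor1/(\pi_0h^2)\rfloor\}$, reading $1/0$ as $\infty$. Since $\pi_0h^2\le1$, we have $b\ge1$. For the three classes, respectively, let
$$k_0=\frac{\sqrt{rd_1/b}}{\Delta},\qquad k_0=\frac r{\Delta^2},\qquad k_0=\frac r2 .$$
In each case $k_0\ge1$. Set $k=\lfloor\min\{d_1/b,k_0\}\rfloor$.

Divide the first $kb$ rows into $k$ groups of $b$ rows. For each group and each column, independently and with equal probability, set all $b$ entries to $x$ or all to $y$. Set the other rows to zero.

On the first $kb$ rows, the tensor is $(x+y)/2$ plus $(x-y)/2$ times a sign matrix with at most $k$ distinct rows. It therefore has these properties:

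- Each slice has nuclear norm at most $\sqrt{d_1d_2}+\frac\Delta2k\sqrt{bd_2}$.
- Each slice has max-norm at most $1+\frac\Delta2\sqrt k$.
- The tensor rank is at most $k+1$.

Since $r\ge4$ and $k\le k_0$, the tensor lies in the required class.

The blocks are independent. The two possible laws $P_x,P_y$ of the data in one block have Hellinger affinity $(1-\pi_0h^2/2)^b\ge1/2$. Le Cam's inequality then gives $\sum\min\{P_x,P_y\}\ge1/8$. Every vector $z$ satisfies $|z-x|^p+|z-y|^p\ge2(\Delta/2)^p$. Each block thus contributes at least $b(\Delta/2)^p/8$ to the total Bayes loss, so
$$\mathcal R_p^p\ge\frac18\Big(\frac\Delta2\Big)^p\frac{kb}{d_1}\ge\frac1{16}\Big(\frac\Delta2\Big)^p\min\Big\{1,\frac{k_0b}{d_1}\Big\}.$$
If $b=d_1$, the minimum equals 1. Otherwise $rb/d_1\ge\delta/(2h^2)$, which gives $k_0b/d_1\ge\chi/4$ in all three cases. Exact observations are the case $h^2=2$ of the same calculation. ∎

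### Proof of Lemma 4

*Step 1: reduction.* Consider bounded continuous maps $z:I\to\mathbb R^q$, $u:I\to\mathbb R^s$ and $\xi:I\to\mathbb R^{q\times s}$, with $q+s\le n$. Define
$$G(x,y)=z(x)-z(y)-\xi(x)\big(u(x)-u(y)\big).$$
Use the link (1) with $F=(z,u)$. If $Y\sim f(y)$, the variables $(\mathbf 1_{Y=k}-1/K)/c_F$ form a bounded unbiased estimate $(\hat z(Y),\hat u(Y))$ of $F(y)$. So
$$z(x)-\hat z(Y)-\xi(x)\big(u(x)-\hat u(Y)\big)$$
is bounded and has mean $G(x,y)$. Take $g$ to be a small constant multiple of this expression.

It remains to arrange $\langle x-y,G(x,y)\rangle\ge c|x-y|^{p_1}$. The choice $z(x)=x$, $s=0$ gives $p_1=2$.

*Step 2: superposition.* Let $(z_j,\xi_j,u_j)$, $j\ge0$, be geometrically decaying triples, with associated functions $G_j$. Put
$$\xi=\sum_j\xi_j,\qquad u=\sum_ju_j,\qquad z=\sum_jz_j+\sum_{j<l}\xi_ju_l .$$
Expanding the definition of $G$ gives $G=\sum_j(G_j+R_j)$, where
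$$R_j=\sum_{l>j}\Big[\big(\xi_j(x)-\xi_j(y)\big)u_l(y)-\xi_l(x)\big(u_j(x)-u_j(y)\big)\Big].$$
Suppose $\xi_j$ and $u_j$ are bounded in norm by $\lambda_j=\lambda_0\rho^j$, with $\rho\le1/2$, and are $\lambda_j\nu_j$-Lipschitz. Then
$$|R_j|\le4\rho\lambda_j^2\min\{\nu_j|x-y|,2\}. \tag{9}$$

*Step 3: one spare category.* Take $s=1$, and number the inputs $0,\dots,q-1$. For a large $B$, set
$$a=\tfrac1{26},\qquad \mu=(1+a)^{1/q},\qquad \rho=\sqrt{\mu/B},\qquad \lambda_j=\sqrt{2a}\,\rho^j,\qquad \sigma=\frac{\log\mu}{\log B}.$$
With $i=j\bmod q$ and $\mathbf e_i$ the corresponding basis vector, define
$$u_j=\lambda_j\sin(B^jx_i),\qquad \xi_j=-\lambda_j\cos(B^jx_i)\,\mathbf e_i,\qquad z_j=-\tfrac14\lambda_j^2\sin(2B^jx_i)\,\mathbf e_i .$$
After superposing, add $x$ to $z$. This adds $x-y$ to $G$.

Write $\alpha=B^jx_i$ and $\alpha'=B^jy_i$. Then $G_j=\lambda_j^2\psi\,\mathbf e_i$, where
$$\psi=\cos\alpha\,(\sin\alpha-\sin\alpha')-\tfrac14(\sin2\alpha-\sin2\alpha')=\int_{\alpha'}^{\alpha}\Big[\tfrac12+(\cos\alpha-\cos v)\cos v\Big]dv .$$
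So $|\psi|\le5/2$ and $|\psi-(\alpha-\alpha')/2|\le(\alpha-\alpha')^2/2$.

Let $h_i=|x_i-y_i|$. If $h_i=0$, then $G_j=0$. Otherwise we have both
$$\langle x-y,G_j\rangle\ge a\mu^jh_i^2(1-B^jh_i)\qquad\text{and}\qquad\langle x-y,G_j\rangle\ge-\frac{5a\mu^jh_i^2}{B^jh_i}.$$
Let $J$ be the first level congruent to $i$ modulo $q$ with $B^Jh_i>1$. Use the first bound below $J$ and the second from $J$ onward. Summing over $j\equiv i$,
$$1+\sum_{j<J}a\mu^j=1+\mu^J-\mu^i\ge(1-a)\mu^J,$$
$$\sum_{j<J}a\mu^jB^jh_i\le2a\mu^J,\qquad \sum_{j\ge J}\frac{5a\mu^j}{B^jh_i}\le10a\mu^J .$$
Since $\mu^J=B^{J\sigma}\ge h_i^{-\sigma}$, it follows that
$$h_i^2+\sum_{j\equiv i}\langle x-y,G_j\rangle\ge(1-13a)\mu^Jh_i^2\ge\tfrac12h_i^{2-\sigma}.$$
The sum over $i$ is at least $\frac12h^{2-\sigma}$, where $h=|x-y|$.

For the remainders, apply (9) with $\nu_j=B^j$ and split the sum at $B^jh=1$:
$$h\sum_j|R_j|\le8a\rho h\sum_j\mu^j\min\{h,2B^{-j}\}\le8a\rho\Big(\frac\mu{\mu-1}+4\Big)h^{2-\sigma}.$$
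For $B$ large in terms of $q$, this is at most $h^{2-\sigma}/4$. Thus $p_1=2-\sigma<2$ is attained with $q+2$ categories.

*Step 4: many categories.* First let $q=1$. Fix $W\ge2$, and set
$$\Lambda=\log(4W),\qquad D=\lceil144\Lambda^3\rceil,\qquad \rho=\frac1{48\Lambda}.$$
We claim that there are $\theta_1,\dots,\theta_D\in(0,1]$ with
$$\kappa(t):=\frac1D\sum_{k=1}^D\sin(\theta_kt)\ge16\rho\min\{t,1\}\qquad(0\le t\le W). \tag{10}$$
Draw the $\theta_k$ independently with density $1/(\Lambda\theta)$ on $[1/(4W),1]$. For $t\ge1$ we have $\int_0^t\frac{\sin v}{v}\,dv>0.94$. So for $1\le t\le W$,
$$\mathbb E\kappa(t)\ge\frac{0.94-0.25}{\Lambda}\ge\frac2{3\Lambda}.$$
Take a grid in $[1,W]$ of spacing $1/(6\Lambda)$. By Hoeffding's inequality, the probability that $\kappa<1/(2\Lambda)$ somewhere on the grid is at most $6\Lambda W\exp(-D/(72\Lambda^2))<1$. Since $\kappa$ is 1-Lipschitz, some choice satisfies (10) on $[1,W]$. Concavity of $\kappa$ on $[0,1]$ gives the rest of the claim.

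Define the unit vectors
$$U(t)=D^{-1/2}(\cos\theta_kt,\ \sin\theta_kt)_{k\le D},\qquad V(t)=D^{-1/2}(\sin\theta_kt,\ -\cos\theta_kt)_{k\le D}.$$
They are 1-Lipschitz, and $\langle V(t),U(t')\rangle=\kappa(t-t')$. With $\nu_j=W^{j+1}/2$, take
$$z_j=0,\qquad u_j=\rho^jU(\nu_jx),\qquad \xi_j=\rho^jV(\nu_jx)^\top .$$
Let $x>y$ and $t_j=\nu_j(x-y)$. Then $G_j=\rho^{2j}\kappa(t_j)$, and (9) gives $|R_j|\le8\rho^{2j+1}\min\{t_j,1\}$.

Let $J\ge0$ be the last level with $t_J\le W$, so that $t_J>1$. By (10), the levels below $J$ contribute nonnegative amounts to $G$, and level $J$ contributes at least $8\rho^{2J+1}$. The later levels contribute at least $-4\rho^{2J+2}$ in total. Since $W^J\le2/(x-y)$,
$$G(x,y)\ge4\rho^{2J+1}\ge4\rho\Big(\frac{x-y}2\Big)^\sigma,\qquad \sigma=\frac{2\log(48\Lambda)}{\log W}.$$
As $\kappa$ is odd, the case $x<y$ is the same with signs reversed. This gives $p_1=1+\sigma$.

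For general $q$, apply this construction to each input separately. It requires $q(2D+1)\le n$. When $K/q$ exceeds an absolute constant, we can take $\Lambda\asymp(K/q)^{1/3}$, which gives $\sigma<1$ and the stated bound on $p_1$. For smaller $K/q$, use Step 3, or Step 1 if $K=q+1$, and enlarge $C_0$. ∎

### Proof of Lemma 5

Let $t$ range over the powers of two in $[1/d,1]$. For each pair $P,Q$ in the $t$-net, define an array $v$ as follows. If $\|P_\omega-Q_\omega\|_\infty\ge3t$, let $v_\omega$ be a signed basis vector with $\langle v_\omega,P_\omega-Q_\omega\rangle\ge3t$. Otherwise let $v_\omega=0$. Let $\nu(v)$ be the fraction of positions with $v_\omega\ne0$, and put
$$D_t(X)=\max_v\Big(|\widehat\mu(v)-\mu_X(v)|-\tfrac14t\,\nu(v)\Big)_+ .$$
Choose $\widehat M\in\mathcal C$ to minimize $\sum_tt^{1+a}D_t(X)$ to within $1/m$.

The variable $\widehat\mu(v)$ has variance at most $\nu(v)/m$, and its independent summands are bounded by $1/m$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
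$$|\widehat\mu(v)-\mu_M(v)|\le\sqrt{\frac{2\nu(v)u}m}+\frac{2u}m\le\frac{t\,\nu(v)}4+\frac{4u}{mt}.$$
A union bound and integration give $\mathbb ED_t(M)\le CHt^{-1-a}/m$.

Now take $P,Q$ approximating $f(M),f(\widehat M)$, and let $v_t$ be their array. Then $(\mu_M-\mu_{\widehat M})(v_t)\ge t\,\nu(v_t)$, so $t\,\nu(v_t)\le2D_t(M)+2D_t(\widehat M)$. Therefore
$$\mathbb E\sum_tt^{2+a}\nu(v_t)\le4\sum_tt^{1+a}\,\mathbb ED_t(M)+\frac2m\le\frac{CHL}m .$$
Every position with $\|f(M_\omega)-f(\widehat M_\omega)\|_\infty\ge5t$ is counted by $\nu(v_t)$. The display thus controls all positions where this distance is at least $10/d$. The other positions contribute at most $100/d^2\le100/m$. ∎

### Proof of Theorem 1

Choose $F$ in Lemma 1 so that $\beta_+(1+1/\beta_-)\le p_0$. This is possible because the left side can be made arbitrarily close to $p_*$. It equals 2 for the identity map. For the link (1),
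$$|x-y|^{p_0}\le C|f(x)-f(y)|^{1+1/\beta_-}.$$
Lemma 2 gives $\mathbb E\operatorname{avg}|\widehat M_\omega-M_\omega|^{p_0}\le C\sqrt\delta$. Now apply (4). ∎

### Proof of Theorem 2

(a) Put $\zeta=1/(4\sqrt{qd_1})$. For $|x|=1/2$, let $\tilde x$ be obtained by independent unbiased random rounding of each coordinate to the neighboring multiples of $\zeta$. The map $\bar f(x)=\mathbb Ef(\tilde x)$ is a piecewise multilinear interpolation of finitely many values of $f$. It is therefore continuous, whatever $f$ is.

This map sends a sphere of dimension $q-1$ into an affine space of dimension $K-1\le q-1$. By the Borsuk–Ulam theorem, $\bar f(x)=\bar f(-x)$ for some $x$ with $|x|=1/2$.

Consider two priors, under which the $M_\omega$ are independent roundings of $x$ and of $-x$, respectively. Each slice is a constant of size at most $1/2$ plus a matrix with entries of size at most $\zeta$. Its max-norm is at most $1/2+\zeta\sqrt{d_1}\le1$. Both priors are thus supported on $\mathcal S_{\max}$, and they give the data the same law.

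Every estimate satisfies $|\widehat M_\omega-x|+|\widehat M_\omega+x|\ge1$, and rounding moves a vector by at most $1/4$. Under one of the two priors, therefore, $\mathbb E\operatorname{avg}|\widehat M_\omega-M_\omega|\ge1/4$. Jensen's inequality extends this to all $p\ge1$.

(b) Lemma 3 with $\Delta=2$ and $h\le\sqrt2$ gives the bound $c\,\delta^{1/(2p)}$, including for exact observations.

Next, suppose $N$ unit vectors in $\mathbb R^K$ have pairwise distances at least $h\in(0,\sqrt2]$. Comparing volumes,
$$N(h/2)^K\le(1+h/2)^K-(1-h/2)^K\le Kh\,2^n,$$
so $N\le(16/h)^n$. For $\varepsilon\le1$, the grid $I\cap\varepsilon\mathbb Z^q$ has more than $\varepsilon^{-q}$ points. Applying the bound to the unit vectors $\sqrt{f(x)}$, we find two grid points with
$$\Delta\ge\varepsilon,\qquad h\le16\,\varepsilon^{q/n}. \tag{11}$$
Take $\varepsilon=\delta^{1/(2p_*)}$. Since $p\ge1$,
$$\Delta^p\min\Big\{1,\frac{\sqrt\delta}{\Delta h}\Big\}\ge\frac{\varepsilon^p}{16}.$$
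Lemma 3 gives $\mathcal R_p\ge c\,\varepsilon$. The larger of the two bounds is the claim. ∎

### Proof of Theorem 3

Condition on $|\Omega|$, and suppose $2T\ge d_1L$. Fix a run and a slice, and drop the index $i$. Let $Z_t=\operatorname{tr}\exp(-\eta\mathcal H(S_t))$. The Golden–Thompson inequality and the bound $e^{-u}\le1-u+u^2$ for $|u|\le1$ give
$$\log\frac{Z_t}{Z_{t-1}}\le-\frac\eta\tau g_tX_{t,\omega_t}+\eta^2\operatorname{tr}\big(Q_t\mathcal H(E_{\omega_t})^2\big).$$
The last trace is a sum of two diagonal entries of $Q_t$, and its average over all positions is at most $1/d_1$. Given the past of the run, $\omega_t$ is uniform on a set containing at least half of all positions. The conditional mean of the trace is therefore at most $2/d_1$.

We also have $\log Z_0\le L$ and $\log Z_T\ge\eta\|S_T\|\ge-\eta\langle M,S_T\rangle/\tau$. Summing over $t$,
$$\mathbb E\sum_tg_t(X_{t,\omega_t}-M_{\omega_t})\le\tau\Big(\frac L\eta+\frac{2\eta T}{d_1}\Big)=2\sqrt{2rdLT}. \tag{12}$$

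Restore the index $i$. For every $i$ and $t$,
$$g_t^i\,(X^i_{t,\omega_t}-M^i_{\omega_t})\ge g_i(\bar X_{t,\omega_t},Y_{\omega_t})\,(\bar X^i_{t,\omega_t}-M^i_{\omega_t}).$$
Equality holds if the coordinate is not clipped. If it is clipped, the left side equals $|X^i_{t,\omega_t}-M^i_{\omega_t}|$, which dominates the right side.

Given the past and $\omega_t$, the label has law $f(M_{\omega_t})$. Summing (12) over $i$ and using (3), we get
$$\frac1T\sum_t\mathbb E|\bar X_{t,\omega_t}-M_{\omega_t}|^{p_1}\le C\sqrt{rdL/T}. \tag{13}$$

Extend the ordering of $\Omega$ to a uniformly random ordering of all positions. Let $\omega'$ occupy any fixed place in this ordering that the run does not use. The positions $\omega'$ and $\omega_t$ have the same conditional law given the run's first $t-1$ observations. So (13) holds with $\omega'$ in place of $\omega_t$.

Every position is estimated by a run that does not use it. By convexity,
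$$\mathbb E\big[\operatorname{avg}|\widehat M_\omega-M_\omega|^{p_1}\,\big|\,|\Omega|\big]\le C\sqrt{rdL/(|\Omega|+1)}.$$
This also holds when $2T<d_1L$, because the loss is bounded. Since $|\Omega|$ is binomial, $\mathbb E(|\Omega|+1)^{-1}\le1/m$. Jensen's inequality and (4) give the stated risk bound.

The algorithm computes at most $qd^2$ matrix exponentials of size at most $2d$. It suffices to evaluate $X_t$ and $g$ to accuracy $1/d$, keeping the scores in $[-1,1]$. This needs $O(L)$ levels of each series and adds $O(1/d)\le C\sqrt\delta$ to (13). ∎

### Proof of Theorem 4

*Lower bounds.* Lemma 3 with $\Delta=2$ gives $c\,\delta^{1/p}$ for both classes. For $\mathcal S_{\max}$, apply it also to the pair (11) with $\varepsilon=\delta^{1/(2p_*)}$. When $p\ge2$ we have $\Delta^{p-2}\ge\varepsilon^{p-2}$, so $\mathcal R_p\ge c\,\varepsilon$. For $\mathcal T$, use (11) with $\varepsilon=\delta^{n/(2q)}$. Then $\delta/h^2\ge1/256$, so again $\mathcal R_p\ge c\,\varepsilon$.

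*Upper bound in (a).* By Grothendieck's inequality, a matrix of max-norm at most $\sqrt r$ is $2\sqrt r$ times a convex combination of rank-one sign matrices [17]. Sample $\lceil CrL/\varepsilon^2\rceil$ terms from this combination. By Hoeffding's inequality and a union bound over positions, their rescaled average is entrywise within $\varepsilon$ of the matrix with positive probability.

There are at most $2^{2d}$ rank-one sign matrices. After clipping to $I$, we obtain an $\varepsilon$-net of $\mathcal S_{\max}$ whose size has logarithm at most $CrdL/\varepsilon^2$. The link is $\beta_-$-Hölder, so Lemma 5 applies with $H=CrdL$ and $a=2/\beta_-$. As in the proof of Theorem 1, it gives
$$\mathbb E\operatorname{avg}|\widehat M_\omega-M_\omega|^{2p_0}\le C\delta L^2 .$$
Now apply (4).

*Upper bound in (b).* Interleave the binary digits of the $q$ numbers $(x_i+1)/4$ into one sequence $b_1(x),b_2(x),\dots$, using terminating expansions where there is a choice. Let $\lambda=2^{-np_2/(2q)}<1/2$, and use the link (1) with
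$$F_k(x)=\sum_{j\ge0}\lambda^jb_{k+nj}(x),\qquad k\in[n].$$
Suppose the sequences of $x$ and $y$ first differ at index $l=k+nj$. Then
$$|F_k(x)-F_k(y)|\ge\lambda^j\,\frac{1-2\lambda}{1-\lambda}\ge c\,\lambda^{l/n},\qquad |x-y|\le C\,2^{-l/q}.$$
Hence $|f(x)-f(y)|^2\ge c|x-y|^{p_2}$.

The first $J=\lceil CL\rceil$ digits of each coordinate determine $f(x)$ to within $1/d$. Each slice of a tensor in $\mathcal T$ factors as $UV^\top$ with inner dimension $r$. The first $J$ digits of its entries are determined by the signs of $P=2^Jd_1d_2$ quadratic polynomials in the $N=r(d_1+d_2)$ entries of $U$ and $V$.

By Warren's theorem in the form given in [18], $P\ge N$ quadratic polynomials in $N$ variables have at most $(16eP/N)^N$ sign patterns, with zeros allowed. Here $P\ge N$ because $r\le d_1$. Multiplying over the $q$ slices, we see that Lemma 5 applies with $a=0$ and $H=CrdL$. It gives
$$\mathbb E\operatorname{avg}|\widehat M_\omega-M_\omega|^{p_2}\le C\delta L^2,$$
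and (4) completes the proof. ∎
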